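# Polynomial Multipliers for Parameterized Robust Counterparts: Existence and Degree Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust counterparts remove the inputs from the Lie derivative constraints of input-affine systems, at the price of conic multipliers that depend on time and state. Polynomial multipliers are known to exist under sufficient conditions. This work bounds their degree and gives an existence criterion. Take a constraint of degree $k$ with values in $[\epsilon,1]$, over a fixed compact convex input set in $\mathbb R^L$ whose conic description has no duality gap. Multipliers of degree $O(kL\log(2L)/\sqrt\epsilon)$ always exist, with an absolute constant. Degree $\Omega(kL/\sqrt\epsilon)$ can be necessary for $L\ge2$ and small $\epsilon$. Parameter-dependent input sets with polynomial data are treated under a dual interior-point condition and a constant-rank condition. A pointwise feasible counterpart then has polynomial multipliers exactly when its linear equations have a polynomial solution. The worst-case degree at margin $\epsilon$ is $\Theta(1/\epsilon)$ when Slater points exist and the free variables are bounded. Without Slater points it can exceed any prescribed power of $1/\epsilon$.

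## 1 Introduction

The subject of this paper is the elimination of the input $w$ from constraints on the system

$$\dot x=f_0(t,x)+\textstyle\sum_{\ell=1}^L w_\ell f_\ell(t,x),\qquad w\in W\subset\mathbb R^L, \tag{1}$$

where $W$ is given by conic constraints and may depend on $y=(t,x)$. Peak estimation and reachability analysis for (1) call for an auxiliary function $v(t,x)$ whose Lie derivative $\mathcal L_fv$ is negative for all admissible $(y,w)$. Since $\mathcal L_fv$ is affine in $w$, duality trades $w$ for a multiplier $\zeta(y)$. Sum-of-squares solvers need this multiplier to be a polynomial, and their cost depends on its degree.

Miller and Sznaier [1] developed these parameterized robust counterparts. Their main theorem, stated under assumptions A1′–A5′, asserts that the multipliers can be chosen continuously. It asserts that they can be polynomial if the matrices describing $W$ are also constant (A6′), and they ask when A6′ can be relaxed. Wang [2] has since obtained sum-of-squares multipliers for parameter-dependent polyhedra and spectrahedra under a restricted Archimedean condition. Both theorems give sufficient conditions, and neither bounds the degree. Related qualitative results concern parameter-dependent matrix inequalities [3] and positive elements of polynomial modules [4].

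Degree bounds are well developed when no variable is eliminated. Positive kernels give certificates of degree $O(\epsilon^{-1/2})$ at margin $\epsilon$ on spheres and boxes [5, 6]. A bound of $O(\epsilon^{-1/2}\log^2(1/\epsilon))$ for every Archimedean description is announced in [7], with an instance-dependent constant. The multipliers in such certificates may depend on $w$, so they do not solve the robust counterpart. On general convex bodies, localized polynomials are constructed in [8], and finite de Finetti bounds appear in [9].

The construction used here for fixed $W$ borrows from quantum algorithms, although the proof is classical. It treats polynomials as outcome probabilities [10] and uses Jordan's Fourier estimator [11]. Nearly unbiased and adaptive versions of that estimator appear in [12, 13]. The added steps are to run the estimator in norms adapted to an arbitrary convex cone, and to cancel its bias exactly while keeping all weights nonnegative.

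This work contributes:

- For fixed compact $W$ with no duality gap, a degree bound that is independent of the cone, the number of faces and the parameter set. For $L\ge 2$ it is worst-case optimal in $k$ and $\epsilon$, and optimal in $L$ up to one logarithm.
- A necessary and sufficient replacement for A6′, valid under A5′ and constant rank. The Slater assumption A4′ is not needed.
- In that setting, the worst-case degree $\Theta(1/\epsilon)$ given Slater points and bounded free variables, and examples without Slater points that need arbitrarily high powers of $1/\epsilon$.
- An example showing that the continuity claim of [1] needs an extra hypothesis, such as constant rank.

Section 2 sets up the counterpart. Section 3 treats parameter-dependent input sets, and Section 4 treats fixed ones. Section 5 gives examples, and Section 6 concludes. The longer proofs are in Appendices A–D.

## 2 Preliminaries

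### 2.1 Notation

The Euclidean norm is $|\cdot|$, and the dual of a cone $K$ is $K^*$. The letter $C$ denotes absolute constants that may change between occurrences. Constants $C_1,C_2,\dots$ may depend on the problem instance. WSOS abbreviates Weighted Sum of Squares.

### 2.2 Parameterized Robust Counterparts

Let $Y\subset\mathbb R^n$ be a parameter set and $K\subset\mathbb R^m$ a cone. The data $A,G,e,a_0,a_\bullet,b_0,b_\bullet$ are functions of $y\in Y$. Following [1], define

$$W(y)=\{w\in\mathbb R^L:\ \exists\lambda,\ Aw+G\lambda+e\in K\},\qquad F=b_0+b_\bullet^Tw-\beta^T(a_0+a_\bullet w).$$

The robust inequality at $y$ asks for a free variable $\beta\in\mathbb R^r$ such that $F>0$ on $W(y)$. Write

$$z=(\zeta,\beta),\quad Z=K^*\times\mathbb R^r,\quad \Phi=\begin{bmatrix}A^T&a_\bullet^T\\G^T&0\end{bmatrix},\quad h=\begin{bmatrix}b_\bullet\\0\end{bmatrix},\quad c=\begin{bmatrix}e\\a_0\end{bmatrix}.$$

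The solution map of the robust counterpart is

$$S(y)=\{z\in Z:\ \Phi(y)z=h(y),\ c(y)^Tz<b_0(y)\}. \tag{2}$$

A member of $S(y)$ certifies the robust inequality, because $\Phi z=h$ implies

$$F=(b_0-c^Tz)+\zeta^T(Aw+G\lambda+e). \tag{3}$$

A *selection* is a function with $z(y)\in S(y)$ for all $y\in Y$. It is *interior* if its values lie in $\operatorname{int}Z$. The assumptions used below are:

- **B1** $Y$ is nonempty and compact, $K$ is closed, convex and pointed, and the data are continuous.
- **B2** At each $y$, some $\hat\zeta\in\operatorname{int}K^*$ has $A^T\hat\zeta=0$ and $G^T\hat\zeta=0$.
- **B3** The rank of $\Phi(y)$ is constant on $Y$.

B1 corresponds to A1′–A3′ of [1], and B2 is A5′.

**Remark 1.** Suppose that every $W(y)$ is nonempty and bounded. Then $Aw+G\lambda=0$ forces $w=0$, so $\operatorname{rank}\Phi=L+\operatorname{rank}G$. Thus B3 holds whenever $G$ is constant or absent, however $A$ and $a_\bullet$ vary. If $G$ is absent, then the range of $A$ meets $K$ only at $0$, and B2 follows by separation.

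Pointwise feasibility of (2) is a standard consequence of duality.

**Lemma 2.1.** Assume B1 and B2, and fix $y$. If $W(y)\neq\varnothing$ and $\beta$ solves the robust inequality, then $(\zeta,\beta)\in S(y)$ for some $\zeta$. If $W(y)=\varnothing$ and $\Phi z=h$ is solvable, then $S(y)\ne\varnothing$.

*Proof.* In the first case $F$ is bounded below on $W(y)$, so $(b_\bullet-a_\bullet^T\beta,0)$ is orthogonal to $\ker[A\ G]$. Hence $\Phi(\zeta,\beta)=h$ is solvable in $\zeta$. In the second case, take $\beta$ from any solution.

Adding a large multiple of $\hat\zeta$ shows that the program $\inf\{e^T\zeta:\zeta\in K^*,\ \Phi(\zeta,\beta)=h\}$ is strictly feasible. By conic duality [14], its value is either $-\infty$ or the attained maximum of $-(b_\bullet-a_\bullet^T\beta)^Tw$ over $W(y)$. Either way it is less than $b_0-a_0^T\beta$. ∎

## 3 Parameter-Dependent Input Sets

### 3.1 Existence of Multipliers

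Under B1–B3, the only obstruction to polynomial multipliers comes from the linear equations.

**Theorem 3.1.** Assume B1–B3, and let $S(y)\neq\varnothing$ for all $y\in Y$.

1. There is a continuous interior selection.
2. Let $\Phi$ and $h$ be polynomial. A polynomial selection exists if and only if some polynomial vector $z^0$, subject to no inequalities, solves $\Phi z^0=h$ on $Y$. The selection can then be taken interior.
3. Let $\Phi$ and $h$ be polynomial. The product $\Delta$ of the nonzero eigenvalues of $\Phi^T\Phi$ is a positive polynomial on $Y$, and there is always a selection $z$ such that $\Delta z$ is polynomial.

*Proof.* See Appendix A. ∎

**Corollary 3.2.** In the setting of Theorem 3.1, let all data be polynomial. Let $K$ be a product of nonnegative and semidefinite cones, and let $Y$ be an Archimedean basic semialgebraic set with nonempty interior. There is a polynomial selection whose blocks of $\zeta$ and slack $b_0-c^Tz$ are all WSOS if and only if $\Phi z=h$ has a polynomial solution.

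*Proof.* A polynomial matrix that is positive definite on such a set is WSOS [15]. Apply this to the interior selection of Theorem 3.1. The converse is immediate. ∎

**Remark 2.** Let $b_\bullet$ be polynomial. Under A6′, with $W(y)$ nonempty and bounded, the constant pseudoinverse of $[A\ G]^T$ supplies $z^0$. The restricted Archimedean condition of [2] requires certified bounds on each $w_\ell$, and these also supply $z^0$. Section 5.2 gives a set on which both conditions fail and Theorem 3.1 decides every case.

### 3.2 Degree of Multipliers

Let $S_\epsilon$ be the map (2) with $b_0$ replaced by $b_0+\epsilon$. Let $d(\epsilon)$ be the least degree of a polynomial selection of $S_\epsilon$, and set

$$M(\epsilon)=\sup_{y\in Y}\ \inf_{z\in S_\epsilon(y)}|z|.$$

**Theorem 3.3.** Assume B1–B3 with polynomial data, and let $\Phi z=h$ have a polynomial solution on $Y$. Suppose that at each $y$ some $\beta(y)$ gives $F\ge0$ on $W(y)$. Then $M$ is finite, and

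$$d(\epsilon)\le C_1\,\frac{1+M(\epsilon/2)}{\epsilon}\qquad(0<\epsilon\le1). \tag{4}$$

In particular:

1. If $\beta(y)$ is bounded on $Y$ and each $y$ has a Slater point $A\bar w+G\bar\lambda+e\in\operatorname{int}K$, then $d(\epsilon)=O(1/\epsilon)$.
2. If $Y$ and $K$ are semialgebraic, then $d(\epsilon)=O(\epsilon^{-p})$ for some $p$ depending on the instance.

*Proof.* See Appendix B. ∎

Section 5.3 shows that the first rate is attained, even under A6′. Section 5.4 shows that no single $p$ serves all instances.

## 4 Fixed Input Sets

In this section $A,G,e$ are constant and there is no free variable, so $F=b_0(y)+b_\bullet(y)^Tw$. The description of $W$ has *no duality gap* if every affine function $g$ that is positive on $W$ admits a multiplier

$$\zeta\in K^*,\qquad A^T\zeta=\nabla g,\qquad G^T\zeta=0,\qquad e^T\zeta<g(0). \tag{5}$$

For nonempty compact $W$, this holds under B2 by Lemma 2.1. It also holds if $K$ is polyhedral or a Slater point exists [14].

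### 4.1 Upper Bound

**Theorem 4.1.** Let $Y$ be compact. Let $W\subset\mathbb R^L$ be a fixed nonempty compact convex set whose description has no duality gap. Suppose that $b_0,b_\bullet$ are polynomials of degree at most $k$, and that $\epsilon\le F\le1$ on $Y\times W$, where $0<\epsilon<1$. Then $S$ has a polynomial selection of degree at most

$$C\,\frac{kL\log(2L)}{\sqrt\epsilon}. \tag{6}$$

The bound comes from a decomposition that involves neither $Y$ nor $K$. Let $\mathcal A\cong\mathbb R^{L+1}$ be the space of affine functions on $\mathbb R^L$.

**Theorem 4.2.** Let $W\subset\mathbb R^L$ be compact and convex with nonempty interior, and let $0<\epsilon<1$. There are finitely many nonzero $g_j\in\mathcal A$ that are nonnegative on $W$, and polynomials $p_j$ on $\mathcal A$ of degree at most $CL\log(2L)/\sqrt\epsilon$, such that

$$f=\textstyle\sum_jp_j(f)\,g_j\qquad\text{and}\qquad p_j(f)\ge0\ \text{ for all } j$$

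whenever $f\in\mathcal A$ satisfies $\epsilon\le f\le1$ on $W$.

*Proof.* See Appendix C. ∎

*Proof of Theorem 4.1.* By compactness, $\epsilon/2\le F\le2$ on $Y\times W'$ for some compact convex neighborhood $W'$ of $W$. Apply Theorem 4.2 to $W'$ and $\epsilon/4$. Each $g_j$ is positive on $W\subset\operatorname{int}W'$, so it has a multiplier $\zeta_j$ as in (5). Put

$$\zeta(y)=2\textstyle\sum_jp_j\big(F(y,\cdot)/2\big)\,\zeta_j .$$

The weights are nonnegative on $Y$ and never all zero. Summing (5) with these weights gives $\zeta(y)\in S(y)$, and the degree obeys (6). ∎

**Remark 3.** For a Lie constraint, take $F=-\mathcal L_fv$, scaled to have maximum $1$. Given $k$ and $\epsilon$, the bound (6) does not depend on the number of states or the shape of the state set. For the data-driven polytopes of [1], it also does not depend on the number of observations.

### 4.2 Lower Bound

**Theorem 4.3.** For all integers $k\ge1$ and $L\ge2$, and all $0<\epsilon\le1/400$, there is an instance of Theorem 4.1 with a polytope $W$ in which every polynomial selection has degree at least $kL/(30\sqrt\epsilon)$.

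*Proof.* See Appendix D. ∎

## 5 Examples

In all examples $K$ is an orthant and there is no free variable. The first three use $Y=[-1,1]$. The last three satisfy B2 and B3 by Remark 1.

### 5.1 Loss of Rank

Describe $W(y)$ by $1\pm(w-y\lambda)\ge0$ and $2\pm w\ge0$, and let $F=2+y^2-w$. Then $W(0)=[-1,1]$, and $W(y)=[-2,2]$ for $y\ne 0$. Hence $F>0$ on every $W(y)$. The origin is a Slater point and $\hat\zeta=(1,1,1,1)$ satisfies B2, so A1′–A5′ of [1] hold.

A selection must satisfy $y(\zeta_1-\zeta_2)=0$ and $\zeta_1-\zeta_2+\zeta_3-\zeta_4=-1$. Continuity would give $\zeta_1(0)=\zeta_2(0)$. Then $\zeta_4(0)\ge1$ and $e^T\zeta(0)\ge2=b_0(0)$, which violates (2). No continuous selection exists, so B3 cannot simply be omitted.

### 5.2 An Algebraic Obstruction

Describe $W(y)$ by $1\pm(1+y^2)w\ge0$. Let $F=b_0+b_1w$ be polynomial and positive on every $W(y)$. The linear equation is $(1+y^2)(\zeta_1-\zeta_2)=b_1$. By Theorem 3.1, polynomial multipliers exist exactly when $1+y^2$ divides $b_1$.

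### 5.3 A Moving Polytope with Slater Points

Describe $W(y)$ by $1\pm w_1\ge0$, $w_2\mp y\ge0$ and $2-w_2\ge0$. The matrix $A$ is constant, $(0,3/2)$ is a Slater point, and $F=yw_1+w_2$ is nonnegative on $W(y)$. A selection of $S_\epsilon$ satisfies

$$\zeta_1-\zeta_2=y,\qquad\zeta_3+\zeta_4=1+\zeta_5,\qquad\zeta_1+\zeta_2-y(\zeta_3-\zeta_4)+2\zeta_5<\epsilon .$$

Therefore

$$|y|\le\zeta_1+\zeta_2<\epsilon+|y|(1+\zeta_5)-2\zeta_5\le|y|+\epsilon .$$

By Bernstein's theorem [16], degree-$d$ polynomials approximate $|y|$ on $[-1,1]$ with error $\Omega(1/d)$. Together with Theorem 3.3, this gives $d(\epsilon)=\Theta(1/\epsilon)$.

### 5.4 A Moving Polytope without Slater Points

Fix an integer $p\ge1$ and let $Y=[0,1]\times[-1,1]$. For $i=1,2$ impose

$$y_1\pm w_i\ge0,\qquad\pm\big((y_1^{2p}+y_2^2)w_i-2y_1^{p+1}y_2\big)\ge0 .$$

Then $W(y)=\{(\omega,\omega)\}$, where $\omega=2y_1^{p+1}y_2/(y_1^{2p}+y_2^2)$ and $\omega(0)=0$. Note that $|\omega|\le y_1$. Theorem 3.3 applies to $F=w_1-w_2$, since the rows $y_1\pm w_i$ give a constant solution of the linear equations.

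Take a polynomial selection of $S_\epsilon$, and let $P_i$ be the part of $e^T\zeta$ coming from the constraints on $w_i$. Then $\omega+P_1\ge0$, $-\omega+P_2\ge0$ and $P_1+P_2<\epsilon$. Thus $\omega\le P_2<\omega+\epsilon$.

Let $\epsilon\le1/4$ and restrict to the segment $y_1=2\epsilon$. There $|P_2|\le3\epsilon$, and $P_2$ rises by at least $\epsilon$ between $y_2=0$ and $y_2=(2\epsilon)^p$. Bernstein's inequality bounds its slope on $[0,1/2]$ by $4\epsilon\deg P_2$. Since $\deg e=p+2$,

$$d(\epsilon)\ge\tfrac14(2\epsilon)^{-p}-p-2 .$$

A universal exponent like that of [7] is therefore impossible once $w$ is eliminated.

## 6 Conclusion

Under the stated hypotheses, the worst-case multiplier degree has order $\epsilon^{-1/2}$ for fixed input sets and $\epsilon^{-1}$ for moving sets with Slater points. Without Slater points it admits no uniform exponent. Under B1–B3, existence for a pointwise feasible counterpart reduces to a linear system over the polynomial ring.

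Two questions remain open. Theorems 4.1 and 4.3 differ by a factor of order $\log L$. Also, the upper bounds concern the multipliers themselves, and WSOS certificates of their cone membership may need higher degree. The lower bounds apply to WSOS multipliers as well.

## Appendix A: Continuous and Polynomial Selections

This appendix proves Theorem 3.1. It combines Decell's formula [17] with a local-to-global argument of the kind used in [3, 4].

### A.1 Extending a Pointwise Solution

Let $\sigma_1,\dots,\sigma_\rho$ be the nonzero eigenvalues of $\Phi^T\Phi$, where $\rho$ is constant by B3. Expand

$$H=\textstyle\prod_{i=1}^\rho(\sigma_iI-\Phi^T\Phi)=\Delta I-Q\,\Phi^T\Phi .$$

Up to sign, the elementary symmetric functions of the $\sigma_i$ are coefficients of the characteristic polynomial of $\Phi^T\Phi$. So $H$, $Q$ and $\Delta>0$ are polynomials in the entries of $\Phi$.

The matrix $H/\Delta$ is the orthogonal projector onto $\ker\Phi$. Since $\Phi H=0$ and $h$ lies in the range of $\Phi$,

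$$\Phi\,(Q\Phi^Th)=\Delta h. \tag{7}$$

For part 1, put $z^0=Q\Phi^Th/\Delta$. For part 2, let $z^0$ be the given polynomial solution. Whenever $y'\in Y$ and $\Phi(y')z'=h(y')$, the function

$$z[y',z'](y)=z^0(y)+H(y)\,\frac{z'-z^0(y')}{\Delta(y')} \tag{8}$$

solves $\Phi z=h$ on all of $Y$ and equals $z'$ at $y'$. It is continuous, and in part 2 it is polynomial.

### A.2 Gluing

Adding a small multiple of $(\hat\zeta,0)$ to a point of $S(y')$ gives some $z'\in S(y')\cap\operatorname{int}Z$. The conditions

$$z(y)\in\operatorname{int}Z,\qquad c(y)^Tz(y)<b_0(y) \tag{9}$$

then hold for $z[y',z']$ in a neighborhood of $y'$. Cover $Y$ by finitely many such neighborhoods, with functions $z_j$ and a subordinate continuous partition of unity $\chi_j$. By convexity, $\sum_j\chi_jz_j$ is an interior selection. This proves part 1.

By compactness, (9) survives small uniform changes of the $\chi_j$. Approximate all but one of them by polynomials, and define the last so that the sum is $1$. The equation $\Phi z=h$ is preserved exactly. This proves sufficiency in part 2, and necessity is immediate.

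For part 3, replace $(h,b_0)$ by $(\Delta h,\Delta b_0)$. Part 2 applies by (7). Divide the resulting selection by $\Delta$. ∎

## Appendix B: Degree Bound for Parameter-Dependent Sets

This appendix proves Theorem 3.3. Lemma 2.1 shows that every $S_\epsilon(y)$ is nonempty. Theorem 3.1 then gives a continuous selection, so $M(\epsilon)<\infty$.

Theorem 3.1 with $h=0$, $c=0$ and $b_0=1$ gives a polynomial $\hat z$ with $\Phi\hat z=0$ and $\hat z\in\operatorname{int}Z$ on $Y$. Scale it so that $Z$ contains the unit ball about each $\hat z(y)$.

### B.1 A Polynomial Partition of Unity

The Fejér–Korovkin kernel is an even nonnegative trigonometric polynomial of degree $d$ of the form $J(\theta)=1+2\cos(\frac\pi{d+2})\cos\theta+\cdots$. For $\theta_l=2\pi l/(d+2)$, $l=0,\dots,d+1$, define polynomials of degree at most $d$ by

$$\phi_l(\cos\theta)=\frac{J(\theta-\theta_l)+J(\theta+\theta_l)}{2(d+2)} .$$

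Averaging over the $\theta_l$ is exact up to degree $d+1$. Also $(\cos\theta-\cos\theta_l)^2\le2-2\cos(\theta\pm\theta_l)$. Hence, on $[-1,1]$,

$$\phi_l\ge0,\qquad\textstyle\sum_l\phi_l=1,\qquad\sum_l\phi_l(x)(x-\cos\theta_l)^2\le2-2\cos\frac{\pi}{d+2}\le\pi^2/d^2 .$$

Take tensor products on a box containing $Y$. Move each node to a nearest point of $Y$, which at most doubles its distance from any $y\in Y$. By Cauchy–Schwarz, this yields nodes $y_j\in Y$ and polynomials $\phi_j$ of degree at most $nd$ such that, on $Y$,

$$\phi_j\ge0,\qquad\textstyle\sum_j\phi_j=1,\qquad\sum_j\phi_j(y)\,|y-y_j|\le C_2/d. \tag{10}$$

### B.2 Averaging the Multipliers

Put $\mu=1+M(\epsilon/2)$, and choose $z_j\in S_{\epsilon/2}(y_j)$ with $|z_j|\le\mu$. By (8), the polynomials $z[y_j,z_j]$ and $c^Tz[y_j,z_j]-b_0$ have bounded degree and Lipschitz constants $O(\mu)$ on $Y$.

By (10), the polynomial $\tilde z=\sum_j\phi_j\,z[y_j,z_j]$ satisfies

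$$\Phi\tilde z=h,\qquad\big|\tilde z-\textstyle\sum_j\phi_jz_j\big|\le C_3\mu/d,\qquad c^T\tilde z\le b_0+\epsilon/2+C_3\mu/d$$

on $Y$. Since $\sum_j\phi_jz_j\in Z$, the polynomial $\tilde z+(C_3\mu/d)\hat z$ takes values in $Z$. It is a selection of $S_\epsilon$ once $d\ge C_4\mu/\epsilon$, and its degree is $nd+O(1)$. This proves (4).

For item 1, compactness gives $\varrho>0$ and finitely many pairs $(\bar w,\bar\lambda)$ with the following property. At each $y$, for one of these pairs, $K$ contains the ball of radius $\varrho$ about $A\bar w+G\bar\lambda+e$. Lemma 2.1 gives $(\zeta,\beta(y))\in S_\epsilon(y)$, and (3) gives $\varrho|\zeta|\le F|_{w=\bar w}+\epsilon$. So $M$ is bounded on $(0,1]$.

For item 2, $M$ is a finite semialgebraic function by the Tarski–Seidenberg theorem. It therefore grows at most like a power of $1/\epsilon$. ∎

## Appendix C: Positive Polynomial Decomposition

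This appendix proves Theorem 4.2. Put $N=L+1$. The letters $f,g,u,v$ denote members of $\mathcal A$, and inequalities between them hold pointwise on $W$. For $f,u>0$ define

$$\|v\|_u=\max_W|v|/u,\qquad\kappa(f,u)=\max(\|f\|_u,\|u\|_f)\ge1 .$$

Then $\|\cdot\|_u$ is a norm, $\kappa(f,g)\le\kappa(f,u)\kappa(u,g)$, and $\|v\|_f\le\kappa(f,u)\|v\|_u$.

An *estimator of degree $d$ on $D\subset\mathcal A$* is a finite list of outputs $g_j\in\mathcal A$, together with polynomials $p_j$ of degree at most $d$ that are nonnegative on $D$ and sum to $1$. On input $f\in D$, the random output $g$ equals $g_j$ with probability $p_j(f)$. The probability and mean are written $\mathbb P_f$ and $\mathbb E_f$. If the output of one estimator determines which estimator is run next, the probabilities multiply and the degrees add.

Two published results are used.

- **Jackson's theorem** [18, Ch. 4]. If $\varphi\in C^j[-R,R]$ is real and $d\ge2j$, then some polynomial of degree $d$ is uniformly within $(\pi R/d)^j\max|\varphi^{(j)}|$ of $\varphi$.
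- **The estimate of Pisier and Figiel–Tomczak-Jaegermann** [19, Ch. 2–3]. Let $\|\cdot\|$ be a norm on $\mathbb R^N$, $N\ge2$, with dual norm $\|\cdot\|^*$. Let $\gamma$ be a standard Gaussian vector, and put $\ell(U)=(\mathbb E\|U\gamma\|^2)^{1/2}$ for square matrices $U$. If $\operatorname{tr}(TU)\le\ell(U)$ for all $U$, then $\mathbb E\|T^T\gamma\|^*\le C\log N$.

### C.1 Bounded Polynomial Phases

The first lemma uses a Gaussian cutoff, as is common in quantum signal processing [20].

**Lemma C.1.** For $t\ge1$ and $0<\theta\le1$, there is a complex polynomial $P$ of degree at most $Ct/\sqrt\theta$ with $|P|\le1$ on $[0,4t/\theta]$ and $|P(x)-\mathrm e^{ix}|\le3\mathrm e^{-t}$ on $[0,4t]$.

*Proof.* Define even entire functions

$$\chi(z)=\sqrt{t/\pi}\int_{-2}^2\mathrm e^{-t(z-s)^2}ds,\qquad\varphi(z)=\mathrm e^{4itz^2}\chi(z).$$

On $\mathbb R$ we have $0\le\chi\le1$, and on $[-1,1]$ we have $1-\chi\le\mathrm e^{-t}$.

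Let $z=a+ib$ with $|b|\le1$. For $|s|\le2$ we have $8|a|\le32+(a-s)^2$. Hence $|\varphi(z)|\le4\sqrt{t/\pi}\,\mathrm e^{33t}\le\mathrm e^{34t}$. Cauchy's estimate gives $|\varphi^{(j)}|\le j^j\mathrm e^{34t}$ on $\mathbb R$.

Apply Jackson's theorem to the real and imaginary parts of $\varphi$, with $R=\theta^{-1/2}$, $j=\lceil36t\rceil$ and $d=\lceil\mathrm e\pi Rj\rceil$. The total error is at most $2\mathrm e^{34t-j}\le\mathrm e^{-t}$. Take the even part of the approximant, divide it by $1+\mathrm e^{-t}$, and write the result as $P(4tz^2)$. On $[-1,1]$, the cutoff, the approximation and the division each contribute an error of at most $\mathrm e^{-t}$. ∎

### C.2 Choice of Coordinates

**Lemma C.2.** Let $\|\cdot\|$ be a norm on a space of dimension $N\ge2$, and let $0<\eta\le1/2$. In suitable linear coordinates, a standard Gaussian vector satisfies

$$\mathbb P(\|\gamma\|>1)\le\eta^2,\qquad\mathbb P\big(\|\gamma\|^*>CN\log(N/\eta)\big)\le\eta^2 .$$

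*Proof.* We use Lewis's determinant argument [19, Ch. 3]. Put $s=2\sqrt{\log(1/\eta)}$ and $\|U\|_{\rm op}=\max_{|a|\le1}\|Ua\|$. Maximize $|\det U|$ subject to $\ell(U)+s\|U\|_{\rm op}\le1$, and choose coordinates in which the maximizer is $I$.

By homogeneity, $\det(I+\tau U)\le(1+\tau\ell(U)+\tau s\|U\|_{\rm op})^N$ for all $U$ and all $\tau\ge0$. Differentiating at $\tau=0$ gives

$$\operatorname{tr}U\le N\ell(U)+Ns\|U\|_{\rm op}. \tag{11}$$

By the Hahn–Banach theorem, $I=T_1+T_2$ with $\operatorname{tr}(T_1U)\le N\ell(U)$ and $\operatorname{tr}(T_2U)\le Ns\|U\|_{\rm op}$ for all $U$.

The cited estimate gives $\mathbb E\|T_1^T\gamma\|^*\le CN\log N$. By the bipolar theorem, $T_2/(Ns)$ is a convex combination of matrices $a\xi^T$ with $|a|\le1$ and $\|\xi\|^*\le1$. So $\mathbb E\|T_2^T\gamma\|^*\le Ns$, and $\mathbb E\|\gamma\|^*\le CN\log N+Ns$. Applying (11) to rank-one matrices also gives $\|\xi\|^*\le N(1+s)|\xi|$.

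A $\Lambda$-Lipschitz function of $\gamma$ exceeds its mean by more than $s\Lambda$ with probability at most $\mathrm e^{-s^2/2}=\eta^2$. For $\|\gamma\|$ this threshold is at most $\ell(I)+s\|I\|_{\rm op}\le1$. For $\|\gamma\|^*$ it is at most $CN\log N+Ns+Ns(1+s)$, which is $O(N\log(N/\eta))$. ∎

### C.3 One Refinement Step

**Lemma C.3.** Let $0<\theta,\delta\le1$ and $u\ge\theta$. There is an estimator on $D_2=\{f:0\le f\le2\}$, of degree at most $CN\log(N/\delta)/\sqrt\theta$, with these properties:

1. Every output satisfies $g\ge\theta/2$ and $\kappa(g,u)\le8$.
2. If $f\in D_2$, $f\ge\theta$ and $\kappa(f,u)\le4$, then $\mathbb P_f(\kappa(f,g)>2)\le\delta$ and $\|\mathbb E_fg-f\|_f\le\delta$.

*Proof.* Put $\eta=\delta/120$, and identify $\mathcal A$ with $\mathbb R^N$ by applying Lemma C.2 to $8\|\cdot\|_u$. With $t=CN\log(N/\eta)$ and $C$ large enough,

$$\mathbb P(\|\gamma\|_u>1/8)\le\eta^2,\qquad\mathbb P(\|\gamma\|_u^*>t)\le\eta^2,\qquad12\mathrm e^{-t}\le\eta .$$

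*Phases.* The unit ball of $\|\cdot\|_u^*$ is the convex hull of the functionals $v\mapsto\pm v(w)/u(w)$, $w\in W$. Each $\xi$ in $\Xi=\{\|\xi\|_u^*\le t\}$ is therefore a difference $\xi^+-\xi^-$ of nonnegative combinations of evaluations, with $\xi^\pm(u)\le t$.

For $f\in D_2$ we have $0\le\xi^\pm(f)\le2t/\theta$. For $0\le f\le4u$ we have $0\le\xi^\pm(f)\le4t$. With $P$ from Lemma C.1, the polynomial

$$U_\xi(f)=P(\xi^+(f))\,\overline{P(\xi^-(f))}$$

has modulus at most $1$ on $D_2$. It is within $\eta/2$ of $\mathrm e^{i\xi(f)}$ on the compact set $\{0\le f\le4u\}$.

Split $\Xi$ into finitely many small Borel cells, and use a single such polynomial on each cell. Then $U_\xi$ is measurable in $\xi$, and the error is at most $\eta$. Set $U_\xi=0$ outside $\Xi$.

*A polynomial density.* Let $\psi$ be the square root of the standard Gaussian density, and define

$$\mu_f(x)=\Big|(2\pi)^{-N/2}\int\psi(\xi)\,U_\xi(f)\,\mathrm e^{-i\xi(x)}\,d\xi\Big|^2,\qquad x\in\mathcal A .$$

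The integral of $\mu_f$ over any Borel set is a real polynomial in $f$ of degree at most $4\deg P$. By Plancherel's theorem, $\int\mu_f\le1$ for $f\in D_2$.

If $U_\xi(f)$ were exactly $\mathrm e^{i\xi(f)}$, then $\mu_f$ would be the density of $f+\gamma/2$. For $f$ as in item 2, the functions $\psi U_\xi(f)$ and $\psi\,\mathrm e^{i\xi(f)}$ differ by at most $\sqrt2\eta$ in $L^2(d\xi)$. By Plancherel and Cauchy–Schwarz, $\mu_f$ is within $3\eta$ of that density in $L^1$.

*The estimator.* Let $B=\{g:g\ge\theta/2,\ u/8\le g\le8u\}$, a compact set containing $u$. Choose a Borel map $\operatorname{rd}:\mathcal A\to B$ with finitely many values, such that $\|\operatorname{rd}(x)-x\|_u\le\eta$ on $B$ and $\operatorname{rd}=u$ outside $B$. Push $\mu_f\,dx$ forward under $\operatorname{rd}$, and put the missing mass $1-\int\mu_f$ on $u$. This is an estimator of the stated degree, and it satisfies item 1.

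*Accuracy.* Let $f$ be as in item 2, and compare $g$ with $g'=\operatorname{rd}(f+\gamma/2)$. Their probabilities at outputs other than $u$ differ by at most $3\eta$ in total. So the probability of any event differs by at most $3\eta$. Since $\|g-u\|_u\le7$ on $B$, also $\|\mathbb E_fg-\mathbb Eg'\|_u\le21\eta$.

On the event $\Omega=\{\|\gamma\|_u\le1/8\}$, we have $|\gamma/2|\le u/16\le f/4$ pointwise on $W$, so $f+\gamma/2\in B$. Thus $|g'-f|\le u/8\le f/2$, and $\kappa(f,g')\le2$. It follows that $\mathbb P_f(\kappa(f,g)>2)\le3\eta+\eta^2\le\delta$.

By symmetry $\mathbb E[\gamma\mathbf 1_\Omega]=0$, and $\|g'-f\|_u\le8$ always. Hence $\|\mathbb Eg'-f\|_u\le\eta+8\eta^2$. Altogether,

$$\|\mathbb E_fg-f\|_f\le4(22\eta+8\eta^2)\le\delta.\qquad∎$$

### C.4 Refinement across Scales

**Lemma C.4.** Let $0<\delta\le1/8$ and $D=\{f:\epsilon\le f\le1\}$. There is an estimator on $D$ with positive outputs and degree at most $CN\log(N/\delta)/\sqrt\epsilon$ such that, for all $f\in D$,

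$$\mathbb E_f\,\kappa(f,g)^3\le9,\qquad\|\mathbb E_fg-f\|_f\le9\delta .$$

*Proof.* Put $\theta_i=2^i\epsilon$, and let $I\ge1$ be the least index with $\theta_I\ge1$. The shifted inputs $f_i=f+\theta_i-\epsilon$ satisfy $\theta_i\le f_i\le f_{i+1}\le2f_i$. Also $f_0=f$, and $f_i\in D_2$ for $i<I$.

Start from the constant function $u_I=\theta_I$. For $i=I-1,\dots,0$, let $u_i$ be the output of Lemma C.3 on input $f_i$, with parameters

$$u=u_{i+1},\qquad\theta=\theta_i,\qquad\delta_i=2^{-13(i+1)}\delta .$$

This is allowed because $u_{i+1}\ge\theta_{i+1}/2=\theta_i$ for every outcome. Return $g=u_0$. The total degree is at most

$$\frac{CN}{\sqrt\epsilon}\sum_{i\ge0}2^{-i/2}\big(\log(N/\delta)+13(i+1)\big)=O\Big(\frac{N\log(N/\delta)}{\sqrt\epsilon}\Big).$$

Call $u_i$ *accurate* if $\kappa(f_i,u_i)\le2$. The starting value $u_I$ is accurate. If $u_{i+1}$ is accurate, then $\kappa(f_i,u_{i+1})\le4$, so item 2 of Lemma C.3 applies to step $i$.

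The event that $u_i$ is the first inaccurate output therefore has probability at most $\delta_i$. On this event,

$$\kappa(f,g)\le\kappa(f,f_{i+1})\,\kappa(f_{i+1},u_{i+1})\,\kappa(u_{i+1},u_0)\le2^{i+1}\cdot2\cdot8^{i+1}.$$

Let $\mathcal B$ be the event that some output is inaccurate. Summing over $i$ gives

$$\mathbb E_f[\kappa(f,g)^3\mathbf 1_{\mathcal B}]\le\textstyle\sum_{i\ge0}8\cdot2^{12(i+1)}\delta_i=8\delta. \tag{12}$$

Outside $\mathcal B$ we have $\kappa(f,g)\le2$. So the third moment is at most $8+8\delta\le9$.

For the bias, condition on $u_I,\dots,u_1$. If these are all accurate, the last step has bias at most $\delta$ in $\|\cdot\|_f$. All other histories lie in $\mathcal B$. Since $\|g-f\|_f\le\kappa(f,g)^3$, they contribute at most $8\delta$ by (12). ∎

### C.5 Exact Cancellation of the Bias

Put $\alpha=1/(5N^2)$, and take the estimator of Lemma C.4 with $\delta=\alpha/18$. Its degree is $d\le CN\log N/\sqrt\epsilon$.

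For each output $g$, construct an Auerbach basis as follows. Choose $w_1,\dots,w_N\in W$ to maximize the absolute determinant of the vectors $(1,w_j)/g(w_j)$. The maximum is positive because $W$ has interior. Let $\xi_j(v)=v(w_j)/g(w_j)$, and let $v_1,\dots,v_N\in\mathcal A$ be the dual basis. By Cramer's rule and maximality, $|v_j|\le g$ on $W$. Hence $g\pm v_j\ge0$.

Define $s_g(f)=\alpha\sum_j\xi_j(f)$. Every $V\in\mathcal A$ equals $\sum_j\xi_j(V)v_j$, which gives the identity

$$\Big(1+\frac{s_g(f)^2}4\Big)g+V=\Big(1-\frac{s_g(f)}2\Big)^2g+\sum_{j=1}^N\sum_\pm\frac{\xi_j(\alpha f\pm V)}2\,(g\pm v_j). \tag{13}$$

For every output, use the same correction

$$V=V(f)=f-\mathbb E_f\big[(1+s_g(f)^2/4)\,g\big],$$

which is a polynomial in $f$ of degree at most $d+2$. The mean of the left side of (13) is then exactly $f$.

For $f\in D$ we have $0\le s_g(f)\le\alpha N\kappa(f,g)$ and $\|g\|_f\le\kappa(f,g)$. Lemma C.4 gives

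$$\|V(f)\|_f\le9\delta+\tfrac94\alpha^2N^2=\tfrac12\alpha+\tfrac9{20}\alpha<\alpha .$$

So $\alpha f\pm V(f)\ge0$ on $W$. Each $\xi_j$ is a positive multiple of an evaluation, so every coefficient on the right side of (13) is nonnegative.

Taking the mean of (13) writes $f$ as a combination of the finitely many nonnegative functions $g$ and $g\pm v_j$. The weights are polynomials of degree at most $2d+2$ that are nonnegative on $D$. Discarding zero functions proves Theorem 4.2. ∎

## Appendix D: Lower Bound for Fixed Sets

This appendix proves Theorem 4.3. Sections D.1 and D.2 treat $k=1$. In both, $d$ is the degree of a selection, and $d\ge1$ because $b_\bullet$ is not constant.

### D.1 Dimensions Two to Four

Take $W=[-1,1]^L$ and

$$Y=\{y\in\mathbb R^3:|y_1|+|y_2|\le y_3\le1\},\qquad F=\epsilon+(y_3+y_1w_1+y_2w_2)/3 .$$

Then $\epsilon\le F\le1$. For $i=1,2$, let $\tau_i$ be three times the sum of the multipliers of $1\pm w_i\ge0$. The counterpart gives $\tau_i\ge|y_i|$ and $\tau_1+\tau_2<y_3+3\epsilon$.

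For $s\in[0,1]$, the four polynomials $\tau_1(\pm s,0,s)-s$ and $\tau_1(0,\pm s,s)$ therefore take values in $[0,3\epsilon]$. By Markov's inequality, their derivatives at $s=0$ have modulus at most $3\epsilon d^2$. The sum of the first two derivatives minus the sum of the last two is $-2$. Hence $2\le12\epsilon d^2$, and

$$d\ge(6\epsilon)^{-1/2}\ge L/(30\sqrt\epsilon).$$

### D.2 Dimensions Five and Above

The use of Gegenbauer roots below follows the analysis of densities on the sphere in [5, 21].

Let $Y$ be the unit ball of $\mathbb R^L$. Choose finitely many unit vectors $a_j$ so that $W=\{w:1+a_j^Tw\ge0\ \forall j\}$ lies in the ball of radius $1+\epsilon$. Then $F=(1+4\epsilon+y^Tw)/3$ takes values in $[\epsilon,1]$. A selection satisfies

$$\zeta_j\ge0,\qquad\textstyle\sum_j\zeta_ja_j=y/3,\qquad\sum_j\zeta_j<(1+4\epsilon)/3. \tag{14}$$

Let $y$ be uniform on the unit sphere, and put $\nu=L/2-1$. The variable $x=a_j^Ty$ has density proportional to $(1-x^2)^{\nu-1/2}$. The conditional mean of $\zeta_j$ given $x$ is a polynomial of degree at most $d$ that is nonnegative on $[-1,1]$.

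Gauss quadrature with $d+1$ nodes gives $\mathbb E[\zeta_j\,a_j^Ty]\le x^*\,\mathbb E\zeta_j$, where $x^*$ is the largest node. Pair the equation in (14) with $y$ and take means to obtain $1\le x^*(1+4\epsilon)$. Thus $1-(x^*)^2\le8\epsilon$.

The node $x^*$ is the largest eigenvalue of the Gegenbauer Jacobi matrix. This tridiagonal matrix has zero diagonal and off-diagonal entries $\alpha_1,\dots,\alpha_d>0$, where

$$4\alpha_i^2=1-\frac{\nu(\nu-1)}{(i+\nu)(i+\nu-1)} .$$

Since $x^*\le2\max_i\alpha_i$, it follows that $\nu(\nu-1)/(d+\nu)^2\le8\epsilon$. For $L\ge5$ we have $\nu(\nu-1)\ge3L^2/100$. For $\epsilon\le1/400$ we have $\nu\le L/(40\sqrt\epsilon)$. Therefore

$$d\ge\Big(\sqrt{\tfrac3{800}}-\tfrac1{40}\Big)\frac L{\sqrt\epsilon}\ge\frac L{30\sqrt\epsilon}.$$

### D.3 Data of Degree $k$

Both instances have $Y\subset[-1,1]^n$. Substitute $y_i=T_k(x_i)$, where $T_k$ is the Chebyshev polynomial. Take the preimage of $Y$ in $[-1,1]^n$ as the new parameter set. The new data have degree $k$, and $F$ has the same range.

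Consider a selection of degree $d$ for the new instance. Given $y\in Y$ with $y_i=\cos\theta_i$, average the selection over the $k^n$ points

$$x_i=\cos\big((\theta_i+2\pi l_i)/k\big),\qquad 0\le l_i<k.$$

The average lies in the convex set $S(y)$. In each coordinate, averaging sends $T_j(x_i)$ to $T_{j/k}(y_i)$ if $k$ divides $j$, and to zero otherwise. The average is thus a polynomial selection of degree at most $d/k$ for the original instance. Hence $d\ge kL/(30\sqrt\epsilon)$. ∎
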